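# Finite entropy production and the identification of heat in non-bipartite composite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two subsystems share their noise, the heat exchanged by one of them is usually written as a Stratonovich integral. This integral is not a continuous function of the trajectory, so microscopic models with the same limiting dynamics can exchange different heats. We show that entropy production controls this ambiguity. Let a force and a coordinate be functions of a time-homogeneous Markov process whose variables are even under time reversal. We assume neither stationarity, detailed balance nor bipartite structure. Suppose that the total entropy production is finite and that the two functions have càdlàg paths of finite $p$- and $q$-variation, with $1/p+1/q>1/2$. Then the trapezoidal sums defining the heat converge in probability, whereas Young's pathwise theorem requires $1/p+1/q>1$. For a sequence of such systems with bounded entropy production and tight variations, the heat converges in law whenever the observed trajectories do so in the Skorokhod topology, to a limit without fixed jump times. The threshold $1/2$ for this continuity is sharp. For continuous paths with $p<4$ the results extend to the full rough path. For stationary processes with suitable fourth moments, the mean heat is controlled by the observable irreversibility alone. We apply the results to feedback with correlated noise.

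## I. INTRODUCTION

In the late 1990s Sekimoto [1] showed that the first law holds along single trajectories of a Langevin equation. Together with the relation between entropy production and the irreversibility of path probabilities [2], this became the basis of stochastic thermodynamics. For a composite system with energy $H(x,y)$, the heat absorbed by subsystem $X$ is the Stratonovich integral

$$Q^x=\int \partial_xH(x,y)\circ dx. \tag{1}$$

*Background.* Spinney, Lizier and Prokopenko [3] described irreversibility through the storage and transfer of information, and extended this description to systems that are not bipartite. They drew the following distinction. If $X$ and $Y$ jump together, the heat of $X$ is ambiguous. If they move continuously under correlated noise, Eq. (1) still identifies it. Second laws for such systems were developed further in [4], and the difficulty of assigning their heat flows is also noted in [5].

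This distinction rests on the chain rule within a given model. A non-bipartite model, however, is often the limit of a more detailed one with fast hidden variables, and continuity of the limit is then not enough. Small, rapid loops can disappear from the trajectory while enclosing a finite area. Such area anomalies are well known [6, 7], and they alter heat and work in homogenised Langevin systems [8]. We therefore ask which property of the underlying system makes the heat a stable function of the observed trajectory.

Several conditions are known that make integrals like Eq. (1) well behaved. Young's theorem [9] needs paths smoother than diffusion. The theorem of Kurtz and Protter [10] needs uniform control of a semimartingale decomposition, which stiff hidden forces can destroy. For fractional Brownian motion, Coutin and Qian [11] constructed the area above the Hölder exponent $1/4$.

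The closest result is that of Bass, Hambly and Lyons [12]. Using the forward and backward martingales of Lyons and Zheng [13], they constructed the area for stationary, *reversible*, continuous Markov processes that satisfy a Hölder-type moment condition, with variation exponent $p<4$. Deuschel, Orenshtein and Perkowski [7] later showed that the anomaly in diffusive limits of additive functionals vanishes under reversibility. Reversibility, however, excludes steady heat currents.

*Outline.* In this paper we replace reversibility by finite entropy production, for time-homogeneous Markov systems with even variables. We also dispense with stationarity and with moment conditions, and we allow jumps. The observed variables need not themselves be Markov. Our estimates depend on the hidden system only through its entropy production, and so they survive singular limits.

Section II sets out the assumptions. Section III shows that sums which are odd in time undergo square-root cancellation. Section IV turns this into a bound on enclosed areas, by replacing rough observables with committor functions. Section V contains the main results: the existence of the heat, its independence of the microscopic model, and the confinement of unresolved heat to joint motion. Section VI treats the mean heat without a Markov assumption. The examples of Section VII show that the hypotheses are needed and revisit the feedback model of [3].

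## II. IRREVERSIBILITY AND HEAT AT FINITE RESOLUTION

Let $Z_t$, $t\in[0,1]$, be the complete state of the system, including any hidden variables. We assume that $Z$ is a time-homogeneous Markov process on a standard Borel space, with arbitrary initial law. Its variables are even, meaning that time reversal only reverses the order of the states. We write $\langle\,\cdot\,\rangle$ for expectation, and $\langle\,\cdot\,;G\rangle$ for expectation restricted to an event $G$.

When a resolution $m$ has been fixed, we abbreviate $Z_{i/m}$ to $Z_i$. Let $K$ be the transition kernel of this chain, and let $B_i(Z_i,\cdot)$ be the conditional law of $Z_{i-1}$ given $Z_i$. With $D$ denoting relative entropy, define

$$\Sigma=\sup_m\sum_{i=1}^m\big\langle D\big(B_i(Z_i,\cdot)\,\|\,K(Z_i,\cdot)\big)\big\rangle,\qquad \kappa=1+\sqrt\Sigma. \tag{2}$$

By the chain rule, the sum is the relative entropy between the reversed sampled path and the chain restarted from its final distribution. Hence $\Sigma$ is at most the mean total entropy production, which is the computational irreversibility of the whole system in [3].

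A *force* $f_t=f(Z_t)$ and a *coordinate* $g_t=g(Z_t)$ are any two real measurable functions of the state. Their heat at resolution $n$ is

$$Q_n=\sum_{c=1}^n\frac{f_{(c-1)/n}+f_{c/n}}2\,\big(g_{c/n}-g_{(c-1)/n}\big). \tag{3}$$

Equation (1) corresponds to $f=\partial_xH$ and $g=x$. On a finite state space one writes $H=\sum_kf_k(y)g_k(x)$ and sums over $k$, which gives the usual heat of a bipartite jump process. In both cases the hidden variables count as part of the environment.

The $p$-variation $\|f\|_p$ is the supremum of $(\sum_k|f_{t_k}-f_{t_{k-1}}|^p)^{1/p}$ over partitions of $[0,1]$. Our assumptions through Section V B are as follows.

**(A1)** $\Sigma<\infty$.

**(A2)** The paths of $f$ and $g$ are càdlàg (right-continuous with left limits). Almost surely $\|f\|_p<\infty$ and $\|g\|_q<\infty$, for finite exponents satisfying

$$\theta:=\frac1p+\frac1q-\frac12>0. \tag{4}$$

An exponent below 2 can be raised to 2, so we take $p,q\ge2$. Diffusions satisfy (A2), as do paths that are Hölder continuous with exponent above $1/4$.

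We state estimates on the event

$$G=\{\|f\|_p\le1,\ \|g\|_q\le1\}.$$

Other bounds on the variations follow by rescaling $f$ and $g$. Constants $C$ depend only on the exponents involved, never on the system or the resolution.

Fix $m$. For a grid interval $I=[j,k]$, write $\Delta_If=f_k-f_j$ and $\bar f_I=(f_j+f_k)/2$. A subscript $i$ on these symbols refers to the step $[i-1,i]$. The signed area between the sampled path and its chord is

$$\mathcal A_I(f,g)=\sum_{i=j+1}^k\bar f_i\,\Delta_ig-\bar f_I\,\Delta_Ig. \tag{5}$$

It is bilinear and antisymmetric in $(f,g)$, and it vanishes if either argument is constant on $I$. It changes sign when the path is reversed. If $n$ divides $m$, the grid splits into $n$ equal *cells* $I_c$, and

$$Q_m-Q_n=\sum_{c=1}^n\mathcal A_{I_c}(f,g). \tag{6}$$

We measure the joint motion in an interval by

$$s(I)=\min\{(\operatorname{osc}_If)^p,\ (\operatorname{osc}_Ig)^q\},$$

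where $\operatorname{osc}_I$ is the maximum minus the minimum over the grid points of $I$. On $G$, any family of non-overlapping intervals satisfies $\sum_Is(I)\le1$.

Finally, for a function $X_I$ of intervals, $\|X\|_{(r)}$ is the supremum of $(\sum_I|X_I|^r)^{1/r}$ over such families. For a sequence $S$ we apply this norm to the increments $\Delta_IS$.

## III. IRREVERSIBILITY AND SUMS THAT ARE ODD IN TIME

For probability measures $P,P'$ and a square-integrable function $a$,

$$\Big|\int a\,d(P-P')\Big|^2\le2D(P\|P')\int a^2\,d(P+P'). \tag{7}$$

This follows from the Cauchy–Schwarz inequality and the standard bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le D(P\|P')$. We also use Lépingle's inequality [14]: for $r>2$, a square-integrable martingale with $M_0=0$ satisfies $\langle\|M\|_{(r)}^2\rangle\le C\langle M_n^2\rangle$.

At equilibrium the forward and backward drifts of a time-odd quantity cancel [12, 13, 15]. We now show that entropy production bounds their failure to cancel.

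**Lemma 1.** *Let $m=n\ell$, and let $a$ be a measurable function of $\ell+1$ states that changes sign when their order is reversed. Put*

$$a_c=a(Z_{(c-1)\ell},\dots,Z_{c\ell}),\qquad S_k=\sum_{c\le k}a_c,\qquad V^2=\sum_{c\le n}a_c^2.$$

*For $r>2$, $\varepsilon>0$ and any event $F$,*

$$\big\langle\|S\|_{(r)};\,V\le\varepsilon\big\rangle\le C\kappa\varepsilon, \tag{8}$$

$$\big\langle\|S\|_{(r)}^{1/2};F\big\rangle\le C\kappa^{1/2}\langle V^2;F\rangle^{1/4}. \tag{9}$$

*Proof.* For Eq. (8), rescale so that $\varepsilon=1$ and clip $a$ to $[-1,1]$. This keeps $a$ odd and changes nothing on $\{V\le1\}$.

Let $b_c$ and $v_c$ be the conditional means of $a_c$ and $a_c^2$ given the first state of cell $c$. Let $b_c^*$ and $v_c^*$ be the same means given its last state. By the Markov property, $M_k=\sum_{c\le k}(a_c-b_c)$ is a martingale. The increments of $M_k^*=\sum_{c\le k}(a_c-b_c^*)$ are martingale differences when read backwards. For $I=[j,k]$ with $j<k$,

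$$2\Delta_IS=\Delta_IM+\Delta_IM^*+b_{j+1}+b_k^*+\sum_{c=j+1}^{k-1}(b_c^*+b_{c+1}).$$

Given $Z_{c\ell}$, let $P$ be the law of cell $c$ read backwards, and let $P'$ be the law of cell $c+1$. Put $\delta_c=D(P\|P')$. Time homogeneity and the chain rule give $\sum_c\langle\delta_c\rangle\le\Sigma$. Since $a$ is odd, $b_c^*+b_{c+1}=\int a\,d(P'-P)$. Equation (7) therefore gives

$$|b_c^*+b_{c+1}|^2\le2\delta_c(v_c^*+v_{c+1}).$$

Write $U=\sum_c(v_c+v_c^*)$. Using $b_c^2\le v_c$ and $(b_c^*)^2\le v_c^*$, we obtain

$$2\|S\|_{(r)}\le\|M\|_{(r)}+\|M^*\|_{(r)}+2\sqrt U+\Big(2U\sum_c\delta_c\Big)^{1/2}.$$

Let $\tau$ be the first $k$ with $\sum_{c\le k}a_c^2>1$, or $n$ if there is none. Then

$$\langle M_\tau^2\rangle\le\Big\langle\sum_{c\le\tau}v_c\Big\rangle=\Big\langle\sum_{c\le\tau}a_c^2\Big\rangle\le2,$$

and $\tau=n$ on $\{V\le1\}$. The same argument applies backwards. Hence $\langle U;V\le1\rangle\le4$, and Lépingle's inequality bounds the two martingale terms on this event. The last term has restricted expectation at most $\sqrt{8\Sigma}$. This proves Eq. (8).

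For Eq. (9), put $e^2=\langle V^2;F\rangle$, which we may assume positive and finite. Split $F$ into $F_0=F\cap\{V\le e\}$ and $F_k=F\cap\{2^{k-1}e<V\le2^ke\}$ for $k\ge1$. Then $\mathbb P(F_k)\le4^{1-k}$. Equation (8) and the Cauchy–Schwarz inequality give

$$\big\langle\|S\|_{(r)}^{1/2};F_k\big\rangle\le(C\kappa2^ke)^{1/2}\,2^{1-k}.$$

Summing over $k$ completes the proof. ∎

## IV. AREAS ENCLOSED BY ROUGH OBSERVABLES

Lemma 1 does not apply directly to Eq. (3), since the quadratic variation of $g$ may diverge. The next lemma supplies a nearby *function of the state* whose quadratic variation is controlled.

**Lemma 2.** *For each $m$ and $0<\varepsilon\le1$ there is a measurable function $u$ of the state such that $|u-f|\le\varepsilon$ and*

$$\Big\langle\sum_{i=1}^m(\Delta_iu)^2;\ \|f\|_p\le1\Big\rangle\le C\varepsilon^{2-p}. \tag{10}$$

The function $u$ interpolates between successive levels of $f$ using the probability of reaching the upper level first. The proof is in Appendix A.

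We now combine the two lemmas across spatial scales, in the manner of the interpolation method for $p$-variation [16]. Write

$$[X]_r=\big\langle\|X\|_{(r)}^{1/2};G\big\rangle,$$

which is subadditive in $X$.

**Lemma 3.** *For $r>2$ and $0<\eta\le1$,*

$$\big[\mathcal A(f,g)\,\mathbf 1\{s\le\eta\}\big]_r\le C(\kappa\eta^\theta)^{1/2}. \tag{11}$$

*For $r=2$ the same holds with $\theta$ replaced by any $\theta'\in(0,\theta)$.*

*Proof.* Let $r>2$, and write $\mathcal E(v)=\langle\sum_i(\Delta_iv)^2;G\rangle$.

*Step 1: one bounded argument.* Let $\phi$ and $v$ be functions of the state, with $|\phi|\le b$. Both $\bar\phi_i\Delta_iv$ and $\Delta_iv$ are odd functions of a single step. Applying Eq. (9) with $\ell=1$ to the two terms of Eq. (5) gives

$$[\mathcal A(\phi,v)]_r\le C\big(\kappa b\sqrt{\mathcal E(v)}\big)^{1/2}. \tag{12}$$

*Step 2: small amplitude.* Suppose that $|f|\le2\eta^{1/p}$ everywhere, and put $\eta_j=2^{-j}\eta$. Lemma 2 provides $u_j$ and $v_j$ with

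$$|u_j-f|\le\eta_j^{1/p},\quad \mathcal E(u_j)\le C\eta_j^{2/p-1},\qquad |v_j-g|\le\eta_j^{1/q},\quad \mathcal E(v_j)\le C\eta_j^{2/q-1}.$$

The grid is finite, so $\mathcal A(u_j,v_j)\to\mathcal A(f,g)$. By antisymmetry,

$$\mathcal A(f,g)=\mathcal A(u_0,v_0)+\sum_{j\ge0}\big\{\mathcal A(u_{j+1}-u_j,v_{j+1})-\mathcal A(v_{j+1}-v_j,u_j)\big\}.$$

Equation (12) bounds the first term by $C(\kappa\eta^\theta)^{1/2}$ and the $j$th summand by $C(\kappa\eta_j^\theta)^{1/2}$. Since $\theta>0$, the series converges and

$$[\mathcal A(f,g)]_r\le C(\kappa\eta^\theta)^{1/2}. \tag{13}$$

*Step 3: folding.* For general $f$, put $\varepsilon=\eta^{1/p}$ and introduce two triangular waves,

$$\Phi_0(x)=\operatorname{dist}(x,4\varepsilon\mathbb Z),\qquad\Phi_1(x)=\Phi_0(x-\varepsilon).$$

They are 1-Lipschitz and take values in $[0,2\varepsilon]$. On any interval of length at most $\varepsilon$, one of them is affine with slope $\pm1$. Thus $\operatorname{osc}_If\le\varepsilon$ implies

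$$|\mathcal A_I(f,g)|\le|\mathcal A_I(\Phi_0(f),g)|+|\mathcal A_I(\Phi_1(f),g)|.$$

Equation (13) applies to both terms. Exchanging the roles of $f$ and $g$ covers the intervals with $\operatorname{osc}_Ig\le\eta^{1/q}$. This proves Eq. (11).

*Step 4: the exponent 2.* Intervals with $s(I)=0$ have zero area. On $G$, a non-overlapping family has at most $2/\eta_j$ members with $\eta_{j+1}<s(I)\le\eta_j$. Hölder's inequality gives

$$\|\mathcal A\mathbf 1\{s\le\eta\}\|_{(2)}\le\sum_{j\ge0}(2/\eta_j)^{1/2-1/r}\,\|\mathcal A\mathbf 1\{s\le\eta_j\}\|_{(r)}.$$

Choose $r>2$ with $1/2-1/r\le\theta-\theta'$, and apply Eq. (11) to each term. ∎

## V. IDENTIFICATION OF HEAT FLOWS

### A. Heat missed at finite resolution

Call a cell *joint* at threshold $\eta$ if $s(I_c)>\eta$, so that the force and the coordinate both move appreciably within it. On $G$ there are at most $1/\eta$ joint cells, whatever the resolution.

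**Theorem 1.** *Assume (A1) and (A2). Let $0<\eta\le1$, $\lambda>0$ and $0<\theta'<\theta$. For every $m$,*

$$\mathbb P\big(G,\ s([0,m])\le\eta,\ |Q_m-Q_1|>\lambda\kappa\eta^\theta\big)\le C\lambda^{-1/2}. \tag{14}$$

*For every $n$ dividing $m$,*

$$\mathbb P\Big(G,\ \Big|Q_m-Q_n-\sum_{c\ \mathrm{joint}}\mathcal A_{I_c}\Big|>\lambda\kappa^2\eta^{\theta'}\Big)\le C\lambda^{-1/3}. \tag{15}$$

*Proof.* Equation (14) follows from Eq. (11) and Markov's inequality.

For Eq. (15), take $a_c=\mathcal A_{I_c}\mathbf 1\{s(I_c)\le\eta\}$ in Lemma 1. This is odd, because the area is odd and $s$ is even. By Eq. (6), the quantity to be bounded is $|S_n|$. Put $\varepsilon=\lambda^{2/3}\kappa\eta^{\theta'}$. Lemma 3 with $r=2$ gives $\mathbb P(G,V>\varepsilon)\le C\lambda^{-1/3}$. Equation (8) gives the same bound for $\mathbb P(V\le\varepsilon,\ |S_n|>\lambda\kappa^2\eta^{\theta'})$. ∎

Equation (15) is a general form of the distinction drawn in [3]. At bounded dissipation, unresolved heat lies in the joint cells, up to an error that vanishes with $\eta$ uniformly in both resolutions.

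### B. Independence of the microscopic model

We now state the central result. Write $\gamma=(f,g)$ for the observed trajectory. A family of real random variables is *tight* if it is uniformly bounded in probability.

**Theorem 2.**

*(a) Under (A1) and (A2), $Q_n$ converges in probability as $n\to\infty$. We call the limit $Q$.*

*(b) Consider a sequence of such systems, indexed by $\nu$, with common exponents $p,q$ and possibly different state spaces. Suppose that:*

- *$\sup_\nu\Sigma^\nu<\infty$;*
- *$\|f^\nu\|_p$ and $\|g^\nu\|_q$ are tight;*
- *$\gamma^\nu$ converges in law, in the Skorokhod $J_1$ topology on $\mathbb R^2$-valued paths, to a process $\gamma$ that almost surely does not jump at any given time.*

*Then the sums $Q_n(\gamma)$ converge in probability to a limit $Q(\gamma)$, and $(\gamma^\nu,Q^\nu)$ converges in law to $(\gamma,Q(\gamma))$.*

The limit $\gamma$ need not be Markov or a semimartingale. When it is a semimartingale, the usual convergence of Riemann sums gives $Q(\gamma)=\int f_{t-}\,dg_t+\frac12[f,g]_1$. For continuous paths this is the Stratonovich heat, including the term due to correlated noise.

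*Proof.* Use the maximum norm on $\mathbb R^2$, and put

$$w(\delta)=\sup_{t_1\le t_2\le t_3\le t_1+\delta}\min\{|\gamma_{t_2}-\gamma_{t_1}|,\ |\gamma_{t_3}-\gamma_{t_2}|\}.$$

We claim that for all $\varepsilon>0$ and $\kappa_0<\infty$ there is $\zeta>0$ such that

$$\mathbb P\big(G,\ w(1/n)\le\zeta,\ |Q_m-Q_n|>\varepsilon\big)\le\varepsilon \tag{16}$$

whenever $n$ divides $m$ and $\kappa\le\kappa_0$.

First use Eq. (15) to choose $\eta$ so that the probability of $G$ occurring with the non-joint cells contributing more than $\varepsilon/2$ is at most $\varepsilon/2$.

Now suppose that $G$ occurs and $w(1/n)\le\zeta\le1/2$. In a joint cell $[j,k]$, let $i$ be the first index with $|\gamma_i-\gamma_j|>\zeta$, or $k$ if there is none. By the definition of $w$, the path stays within $\zeta$ of $\gamma_i$ on $[i,k]$. Its oscillation is therefore at most $2\zeta$ on each of $[j,i-1]$ and $[i,k]$.

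The area of the cell is the sum of the areas of these two intervals and the signed area of the quadrilateral $\gamma_j,\gamma_{i-1},\gamma_i,\gamma_k$. The quadrilateral splits into two triangles, each having one side at most $\zeta$ and another at most 1. Its area is thus at most $2\zeta$. The joint cells together contribute at most

$$\frac2\eta\Big(\zeta+\big\|\mathcal A\mathbf 1\{s\le(2\zeta)^p\}\big\|_{(3)}\Big).$$

By Lemma 3 this tends to zero in probability on $G$ as $\zeta\to0$, uniformly in $m$ and in the system. This proves Eq. (16).

For (a), rescale so that $G$ has probability close to one. Every càdlàg path satisfies $w(\delta)\to0$ as $\delta\to0$ [17, Sec. 12]. Comparing both $Q_n$ and $Q_{n'}$ with $Q_{nn'}$ shows that the sequence is Cauchy in probability.

For (b), one rescaling serves for all $\nu$, since the variations are tight. Skorokhod convergence implies that $\lim_{\delta\to0}\limsup_\nu\mathbb P(w^\nu(\delta)>\zeta)=0$ [17, Sec. 13]. Letting $m\to\infty$ in Eq. (16) therefore gives

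$$\lim_{n\to\infty}\limsup_{\nu\to\infty}\mathbb P\big(|Q^\nu-Q_n(\gamma^\nu)|>\varepsilon\big)=0\qquad\text{for all }\varepsilon>0. \tag{17}$$

Each map $Q_n$ is almost surely continuous at $\gamma$. Hence $(\gamma^\nu,Q_n(\gamma^\nu),Q_{n'}(\gamma^\nu))$ converges in law to the corresponding triple for $\gamma$. Equation (17) and the portmanteau theorem show that $Q_n(\gamma)$ is Cauchy in probability. Equation (17) is also the condition under which the limits in $n$ and $\nu$ may be exchanged [17, Theorem 3.2]. This proves (b). ∎

The proof applies jointly to finitely many pairs $(f,g)$, and so covers subsystems with several coordinates.

### C. Equations driven by the observed coordinates

Area anomalies also produce spurious drifts in equations driven by a trajectory. Bounded dissipation excludes these too. Recall that a geometric $p'$-rough path is a limit, in $p'$-variation, of piecewise smooth paths together with their iterated integrals [18, 19].

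**Theorem 3.** *Assume (A1), and let $2\le p<p'<4$. Let $\gamma$ be an $\mathbb R^d$-valued function of the state, with continuous paths of almost surely finite $p$-variation.*

*(a) The polygonal interpolations of $\gamma$ on the grids $\{i/n\}$ converge in probability to a geometric $p'$-rough path $\boldsymbol\gamma$.*

*(b) Let a sequence of such systems have bounded $\Sigma^\nu$ and tight $\|\gamma^\nu\|_p$, and let $\gamma^\nu$ converge in law in the uniform topology. Then the conclusion of (a) holds for the limit $\gamma$, and $\boldsymbol\gamma^\nu$ converges in law to $\boldsymbol\gamma$.*

The proof is in Appendix B.

Consider an equation $d\xi=\sum_aU_a(\xi)\circ d\gamma^a$ with a fixed initial value, where the vector fields and their first four derivatives are bounded. Its solution is a continuous function of the rough path [18; 19, Ch. 10]. In case (b) the solutions therefore converge in law. If the limiting path is a semimartingale, they converge to the Stratonovich solution [19, Chs. 14, 17].

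## VI. BEYOND THE MARKOV ASSUMPTION

The results above need the hidden variables to be even. Consider a free rotor with uniform initial phase $\varphi$,

$$\gamma_t=\sqrt\eta\,\big(\cos(\varphi\pm t/\eta),\ \sin(\varphi\pm t/\eta)\big).$$

If the sign is a hidden momentum, taking each value with probability one half, no entropy is produced. The 2-variation is bounded and $\gamma\to0$ as $\eta\to0$, yet $Q\to\pm1/2$.

The *mean* heat nevertheless remains stable. It is controlled by the irreversibility of the observed process alone, which [3] associates with the storage of information.

**Theorem 4.** *Let $\gamma=(f,g)$ be any stationary process with finite fourth moments. For $t\le1$, suppose that the relative entropy between its law on $[0,t]$ and the reversed law is at most $\sigma t$. Suppose also that*

$$\langle|f_t-f_0|^4\rangle^{1/4}\le Lt^\alpha,\qquad\langle|g_t-g_0|^4\rangle^{1/4}\le Lt^\beta,$$

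*where $\alpha,\beta\ge0$ and $\vartheta:=\alpha+\beta-\frac12>0$. Put $c(t)=\frac12\langle(f_0+f_t)(g_t-g_0)\rangle$. Then $\dot Q=\lim_{t\to0}c(t)/t$ exists, and for $0<t\le1$*

$$\Big|\dot Q-\frac{c(t)}t\Big|\le\frac{L^2\sqrt\sigma}{1-2^{-\vartheta}}\;t^\vartheta. \tag{18}$$

*Proof.* By stationarity $c(t)=\frac12\langle f_0g_t-f_tg_0\rangle$, which changes sign under reversal. For $0\le t'\le t$, consider the triangle area

$$T=\tfrac12\big[(f_{t'}-f_0)(g_t-g_{t'})-(g_{t'}-g_0)(f_t-f_{t'})\big].$$

Its mean is $c(t')+c(t-t')-c(t)$, and its mean under the reversed law is the negative of this. Under both laws its second moment is at most $L^4t^{2\alpha+2\beta}$. Equation (7) gives

$$|c(t')+c(t-t')-c(t)|\le L^2\sqrt\sigma\,t^{1+\vartheta}.$$

We finish with the usual sewing argument [20]. Taking $t'=t/2$ repeatedly shows that $J(t)=\lim_k2^kc(2^{-k}t)$ exists, with

$$|J(t)-c(t)|\le\frac{L^2\sqrt\sigma\,t^{1+\vartheta}}{1-2^{-\vartheta}}.$$

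Applying the triangle estimate at scale $2^{-k}$ shows that $J$ is additive. It is also bounded on $[0,1]$, so $J(t)=\dot Qt$. ∎

Bounds on the asymmetry of cross-correlations are familiar from [21]. Equation (18) instead bounds the change of that asymmetry with resolution, and this has two consequences.

First, suppose that a sequence of processes shares the constants in Theorem 4, and that $c^\nu(t)\to c(t)$ for each $t$. Then $\dot Q^\nu\to\lim_{t\to0}c(t)/t$, because Eq. (18) is uniform in $\nu$.

Second, bounded dissipation can be automatic. Consider an overdamped steady state at unit temperature whose only non-conservative forces depend on, and act on, the observed coordinates. Its total entropy production rate $\sigma$, assumed finite, is then a finite sum of rates $\dot Q$. It also bounds the observed irreversibility, by data processing. If the moment conditions hold, Eq. (18) at $t=1$ gives $\sigma\le c_1+M\sqrt\sigma$. Here $c_1$ and $M$ are the corresponding sums of $c(1)$ and $L^2/(1-2^{-\vartheta})$. Hence

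$$\sigma\le2c_1+M^2. \tag{19}$$

For such passive environments, uniform bounds on the observed moments already imply the dissipation hypothesis of Theorem 2(b).

## VII. EXAMPLES

### A. A particle on a ring

Let $p,q>2$, $0<\eta\le1$ and $0\le S\le1/\eta$. Consider an angle, uniformly distributed modulo $2\pi$, with

$$d\varphi=\sqrt{S/\eta}\,dt+\sqrt{2/\eta}\,dW,\qquad f=\eta^{1/p}\cos\varphi,\qquad g=\eta^{1/q}\sin\varphi.$$

Its entropy production over unit time is $S$.

Divide $[0,1]$ into $\lceil1/\eta\rceil$ equal pieces. By Brownian scaling, the $p$-variation of $\varphi$ on each piece has bounded $p$th moment. In any partition at most $\lceil1/\eta\rceil$ increments straddle a division point, and each changes $\cos\varphi$ by at most 2. Hence $\langle\|f\|_p^p\rangle\le C$, and likewise $\langle\|g\|_q^q\rangle\le C$. Integrating $\cos^2\varphi\circ d\varphi$ gives

$$Q=\tfrac12\eta^\theta\big(\sqrt S+\sqrt2\,W_1\big)+O(\eta^{\theta+1/2}), \tag{20}$$

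while $(f,g)\to0$ uniformly as $\eta\to0$. Three conclusions follow.

1. The scale $\kappa\eta^\theta$ in Eq. (14) is attained.
2. At $\theta=0$ the heat does not tend to zero, even when $S=0$. Theorem 2(b) therefore fails at every point of the line $1/p+1/q=1/2$.
3. For $\theta>0$, the choice $S=\eta^{-2\theta}$ gives $Q\to1/2$, so the bound on dissipation cannot be dropped. By Eq. (14), $\eta^{-2\theta}$ is the least order of dissipation at which motion of this amplitude, with tight variations, can carry a finite heat.

### B. Joint transitions

Let $(x,y)\in\{0,1\}^2$ and $H=xy$. The transitions $00\to10$ and $11\to01$ have rate $a>0$, while $00\to01$ and $11\to10$ have rate $b>0$. Each of the states $10$ and $01$ decays to each neighbour at rate $\Gamma$. This system is bipartite.

In the steady state, $00$ and $11$ have a common probability $\pi\le1/2$. The current around the cycle $00\to10\to11\to01\to00$ is $\pi(a-b)/2$, and the entropy production rate is $\pi(a-b)\ln(a/b)$. Both this rate and the mean number of jumps are bounded uniformly in $\Gamma$.

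As $\Gamma\to\infty$, the finite-dimensional distributions converge to those of joint flips $00\leftrightarrow11$ at rate $(a+b)/2$. Meanwhile

$$\Big\langle\int_0^1y\circ dx\Big\rangle\to\frac{b-a}4.$$

One non-bipartite limit is thus compatible with a continuum of heats at bounded dissipation. The joint cells in Eq. (15) cannot be omitted, and the Skorokhod convergence in Theorem 2(b) cannot be weakened to convergence of finite-dimensional distributions.

### C. Feedback with correlated noise

The feedback model of [3] is

$$dx=(Ax+By)\,dt+V_x\,dW_x,\qquad dy=(Cx+Dy)\,dt+V_y\,dW_y,\qquad dW_xdW_y=\rho\,dt. \tag{21}$$

Here $A,B,C,D$ are the constants of that paper. We take the drift to be stable, $V_x,V_y>0$ and $|\rho|<1$. The entropy exported by $X$ is identified there as $2V_x^{-2}\int(Ax+By)\circ dx$. We compare two microscopic realisations. In both, the two observed coordinates receive independent noises.

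*A passive environment.* Write Eq. (21) as $dz=\mathsf Bz\,dt+\sqrt{2\mathsf D}\,dW$. Choose $\mu>\|\mathsf D\|$ and put $\mathsf N=(\mathsf D^{-1}-\mu^{-1})^{-1}$. Attach $z$ to a hidden particle $z'$ by a stiff spring:

$$dz=\mu\Big(\mathsf D^{-1}\mathsf Bz+\frac{z'-z}\epsilon\Big)dt+\sqrt{2\mu}\,dW',\qquad dz'=\mathsf N\,\frac{z-z'}\epsilon\,dt+\sqrt{2\mathsf N}\,dW''.$$

The two noises are independent. The weighted mean $\mathsf D(z/\mu+\mathsf N^{-1}z')$ has drift $\mathsf Bz$ and diffusion matrix $\mathsf D$. The difference $z-z'$ relaxes with the matrix $(\mu+\mathsf N)/\epsilon$.

This is a linear system with stable slow and fast parts. For small $\epsilon$ it has a Gaussian steady state in which $z-z'$ has variance $O(\epsilon)$. Variation of constants shows that increments of $z$ over a time $t\le1$ have variance $O(t)$, uniformly in $\epsilon$. By Kolmogorov's criterion the 3-variation is tight, and $z$ converges in law to the stationary solution of Eq. (21).

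The spring is conservative, so Eq. (19) bounds the dissipation. Theorem 2 now shows that the integral converges to the Stratonovich expression of [3], including its term in $\rho$.

*A lagged actuator.* Instead, replace $By$ in the first part of Eq. (21) by $Bu$, where

$$du=\frac{y-u}\epsilon\,dt+dW_u$$

and $W_u$ is independent of the other noises. The observed pair $(x,u)$ obeys the same increment bounds and has the same limit.

Its cross-variation vanishes, however. The integral $\int u\circ dx$ is therefore an Itô integral, and it converges to $\int y\,dx$ by the Itô isometry. This is the familiar effect of a lag [22]. The exported entropy per unit time falls short of the Stratonovich value by

$$\rho BV_y/V_x,$$

which is the value found in [3] for its correlation term $\mathcal S^x_{\rm corr}$.

Suppose that $\rho B\ne0$. By Theorem 2, *every* sequence of time-homogeneous Markov systems with even variables that generates these observed trajectories has diverging entropy production. By Theorem 4, no bound on their observable irreversibility can be uniform in $\epsilon$ either.

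## VIII. DISCUSSION AND CONCLUSIONS

Reference [3] proposed that the heat of a subsystem can be identified under continuous non-bipartite dynamics, but not under joint transitions. We have shown that this distinction survives the elimination of hidden variables when the total entropy production is bounded and the observed paths obey Eq. (4) with tight variations. The ring example shows that neither condition can be removed. Under these conditions the Stratonovich prescription is forced by the microscopic dynamics.

Two kinds of irreversibility play different parts. In a steady state, the irreversibility of the observed process is enough to stabilise the mean heat. The fluctuating heat is stabilised by the irreversibility of a complete Markov description in even variables.

The trajectory results are limited to time-homogeneous dynamics, so an external protocol is covered only if it can be included in the state at finite entropy production. We have proved convergence in probability along uniform grids, and not almost sure convergence along arbitrary partitions. The dependence on $\Sigma$ in Eq. (14) is optimal, but we do not know whether the factor $\kappa^2$ in Eq. (15) can be reduced to $\kappa$.

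## APPENDIX A: SMOOTHING BY COMMITTOR FUNCTIONS

We prove Lemma 2. The idea comes from potential theory and transition path theory, where the Dirichlet energy of a committor equals a stationary crossing rate [23, 24]. We need a version that holds without stationarity and up to a stopping time.

Continue the sampled chain to all times using the kernel $K$. For $k\in\mathbb Z$, let

$$L_k=\{f\le k\varepsilon\},\qquad R_k=\{f\ge(k+1)\varepsilon\}.$$

Let $h_k(z)$ be the probability that the chain started at $z$ reaches $R_k$, and does so before reaching $L_k$. Then $h_k=0$ on $L_k$, $h_k=1$ on $R_k$, and $Kh_k=h_k$ elsewhere. Define

$$u(z)=\varepsilon\,\big(k+h_k(z)\big)\qquad\text{when }k\varepsilon\le f(z)<(k+1)\varepsilon.$$

Then $|u-f|\le\varepsilon$ and $\Delta_iu=\varepsilon\sum_k\Delta_ih_k$.

If $|\Delta_if|\le\varepsilon$, at most two terms of this sum are nonzero. Otherwise $|\Delta_iu|\le3|\Delta_if|$. On the event $\|f\|_p\le1$ it follows that

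$$\sum_i(\Delta_iu)^2\le9\varepsilon^{2-p}+2\varepsilon^2\sum_{k\in\mathcal K}\sum_i(\Delta_ih_k)^2. \tag{22}$$

Here $\mathcal K$ is the set of $k$ for which $(k\varepsilon,(k+1)\varepsilon)$ meets $[f_0-1,f_0+1]$. It depends only on $Z_0$ and has at most $4/\varepsilon$ elements.

Let $\tau$ be the first $i$ at which the $p$-variation of $f_0,\dots,f_i$ exceeds 1, capped at $m$. On the event above, $\tau=m$. Let $N_k$ be the number of crossings between $L_k$ and $R_k$, in either direction, completed by time $\tau-1$.

Expanding the square gives

$$(\Delta_ih_k)^2=\Delta_i(h_k^2)-2h_k(Z_{i-1})\,\Delta_ih_k.$$

Since $0\le h_k\le1$, summing up to the stopping time yields

$$\Big\langle\sum_{i=1}^{\tau}(\Delta_ih_k)^2\,\Big|\,Z_0\Big\rangle\le1+2\Big\langle\sum_{i=0}^{\tau-1}|Kh_k-h_k|(Z_i)\,\Big|\,Z_0\Big\rangle. \tag{23}$$

Call $i$ a *departure* in either of two cases:

- $Z_i\in L_k$, and the next visit to $L_k\cup R_k$ is in $R_k$;
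- $Z_i\in R_k$, and the next visit to $L_k\cup R_k$ is in $L_k$ or never occurs.

Given the past, the probability of a departure at $i$ is exactly $|Kh_k-h_k|(Z_i)$. Every departure before $\tau$, except possibly the last, completes a crossing no later than the next departure. The right side of Eq. (23) is therefore at most $3+2\langle N_k\mid Z_0\rangle$.

It remains to count crossings. Within $[0,\tau-1]$, put $t_0=0$, and let $t_{j+1}$ be the first $i>t_j$ with $|f_i-f_{t_j}|\ge\varepsilon/2$. The step function equal to $f_{t_j}$ on $[t_j,t_{j+1})$ differs from $f$ by less than $\varepsilon/2$. During each crossing between $L_k$ and $R_k$, it must therefore step across the level $(k+\frac12)\varepsilon$.

A step of size $J\ge\varepsilon/2$ passes at most $J/\varepsilon+1\le\frac32(2J/\varepsilon)^p$ such levels. The $p$th powers of the step sizes sum to at most 1. Hence

$$\sum_kN_k\le\tfrac32(2/\varepsilon)^p.$$

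Substituting this and Eq. (23) into Eq. (22) proves Eq. (10). ∎

## APPENDIX B: HIGHER ITERATED INTEGRALS

We prove Theorem 3. Constants may now also depend on $d$. Use the maximum norm on $\mathbb R^d$, and redefine

$$G=\{\|\gamma\|_p\le1,\ |\gamma_0|\le1\},\qquad s(I)=(\operatorname{osc}_I\gamma)^p,$$

where the oscillation is the largest among the coordinates. Again $\sum_Is(I)\le1$ on $G$. Let $\mathbf x_I^k$ be the iterated integrals of order $k$ over $I$ of the polygon at resolution $m$, and put $|\mathbf x_I|=\max_{k\le3}|\mathbf x_I^k|^{1/k}$.

*Step 1: estimates at one scale.* Fix $r>2$ and $0<\eta\le1$. We show that for $k=2,3$ and $s(I)\le\eta$,

$$|\mathbf x_I^k|\le C\eta^{k/p}+R_I^{k,\eta},\qquad[R^{k,\eta}]_r\le C\big(\kappa\eta^{k/p-1/2}\big)^{1/2}. \tag{24}$$

For $k=2$ this is Lemma 3, because $\mathbf x_I^{ab}=\mathcal A_I(\gamma^a,\gamma^b)+\frac12\Delta_I\gamma^a\Delta_I\gamma^b$.

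For $k=3$, let $j$ be the left endpoint of $I$. Then

$$\mathbf x_I^{abc}=\mathbf x_I^{ab}\,\Delta_I\gamma^c-\int_I(\gamma^a-\gamma_j^a)(\gamma^c-\gamma_j^c)\,d\gamma^b. \tag{25}$$

The first term is covered by the case $k=2$. In the second, fold each coordinate as in Lemma 3, with $\varepsilon=\eta^{1/p}$. For one of the eight choices of folded coordinates $\phi,\psi,\chi$, the integral equals, up to sign,

$$\mathcal A_I(\phi\psi,\chi)-\phi_j\mathcal A_I(\psi,\chi)-\psi_j\mathcal A_I(\phi,\chi)+\tfrac12\Delta_I\phi\,\Delta_I\psi\,\Delta_I\chi-\tfrac16\sum_i\Delta_i\phi\,\Delta_i\psi\,\Delta_i\chi.$$

The last sum runs over the steps of $I$. It is the exact error of the trapezoidal rule for a quadratic integrand.

The folded coordinates lie in $[0,2\varepsilon]$. The function $\phi\psi/(4\varepsilon)$ is bounded by $\varepsilon$ and has $p$-variation at most 1 on $G$. Equation (13) therefore controls the first three terms, and the fourth is at most $C\varepsilon^3$. The last sum has odd summands whose squares total at most $C\varepsilon^{6-p}$ on $G$, so Eq. (9) controls it. This proves Eq. (24).

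*Step 2: summation over scales.* Fix $\tilde p\in(p,p')$ and a small $b>0$. Put

$$\Lambda=\sum_{k=2,3}\ \sum_{\eta=1,\frac12,\frac14,\dots}\eta^{1/2+b-k/p}\,\|R^{k,\eta}\|_{(r)}.$$

Equation (24) gives $\langle\Lambda^{1/2};G\rangle\le C\kappa^{1/2}$.

On $G$, a non-overlapping family has at most $2/\eta$ members with $\eta/2<s(I)\le\eta$. For dyadic $\eta$ and $k=2,3$, Hölder's inequality bounds their contribution to $\sum_I|\mathbf x_I^k|^{\tilde p/k}$ by

$$C(1+\Lambda)^{\tilde p/k}\,\eta^{\,\tilde p/p-1-(\tilde p/k)(1/2-1/r+b)}.$$

For $k=1$ the bound is simply $2\eta^{\tilde p/p-1}$. All these exponents are positive if $r$ is close to 2 and $b$ is small. Summing over dyadic scales gives $b'>0$ such that, on $G$, every non-overlapping family and every $\eta\le1$ satisfy

$$\sum_{I:\,s(I)\le\eta}|\mathbf x_I|^{\tilde p}\le C(1+\Lambda)^2\eta^{b'}. \tag{26}$$

An arbitrary time interval consists of a grid interval and at most two pieces of straight segments. Taking $\eta=1$ therefore bounds the full $\tilde p$-variation of the polygon with its iterated integrals. The bound holds in probability on $G$, uniformly in $m$ and over systems with bounded $\kappa$.

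*Step 3: comparison of resolutions.* Let $n$ divide $m$. Work on the part of $G$ where every cell has $s(I_c)\le\eta$.

Take one of the forms $\gamma^a\,d\gamma^b$ or $\gamma^a\gamma^{a'}d\gamma^b$. Let $a_c$ be its integral along the fine polygon in cell $c$, minus its integral along the chord. This is odd under reversal. Expanding the form about the first point of the cell gives

$$|a_c|\le C\big(|\mathbf x_{I_c}|^2+|\mathbf x_{I_c}|^3\big).$$

Since $\tilde p<4$, Eq. (26) shows that $\sum_ca_c^2\to0$ in probability as $\eta\to0$. By Eq. (8), the same holds for $\max_k|\sum_{c\le k}a_c|$. Both limits are uniform in $m$, $n$ and over systems with bounded $\kappa$.

By Eq. (25), the iterated integrals over $[0,t]$ are affine in the integrals of these forms, with coefficients polynomial in $\gamma_0$ and $\gamma_t$. The two polygons therefore have uniformly close iterated integrals at the coarse grid points. Equation (26) controls their motion between these points.

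On sets bounded in $\tilde p$-variation, uniform closeness of the iterated integrals implies uniform closeness in the $p'$-variation metric [19, Ch. 8]. We have thus proved Eq. (16) with this metric in place of $|Q_m-Q_n|$, and with the ordinary modulus of continuity in place of $w$.

The space of geometric $p'$-rough paths is complete and separable. Each polygon, with its iterated integrals, depends continuously on the path. The last two paragraphs of the proof of Theorem 2 now apply and give (a) and (b). ∎
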